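# What Random Edges Are Worth: A Classification of Sparse Semirandom Constraint Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Kilian showed that $k$-coloring and finding a linear-size independent set become easy once the input contains $O(n\log n)$ random edges consistent with a planted solution, however many consistent edges an adversary adds. We determine what such edges do for an arbitrary constraint satisfaction problem. We allow any fixed domain, any planted classes of linear size, any block pattern of random binary constraints of density $\Theta(p)$, and adversarial constraints from any fixed finite language.

For $np/\ln n\to c\in(0,\infty]$ we define a computable family of lists of values. A polynomial time algorithm reduces the semirandom problem, with high probability, to the worst-case problem in which each variable is promised a value from such a list. The converse reduction holds for all but finitely many $c$, provided that $p\le n^{-1+\theta}$, where $\theta>0$ depends on the model. In this range the two problems are therefore equivalent.

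This gives a dichotomy between polynomial time and NP-hardness (under randomized reductions), with a sharp computable threshold. It covers all languages that contain the unary relations, $k$-coloring with any block pattern, and uniformly planted homomorphisms to regular cores. We also show that new thresholds occur at higher densities: for one block pattern, 3-coloring is NP-hard for $p\le n^{-1/2-\delta}$ and polynomial for $p\ge n^{-1/2+\delta}$.

## 1 Introduction

### 1.1 Instances that contain some randomness

The semirandom models of Blum and Spencer [4] and Feige and Kilian [13] assume only that the input contains some random edges, hidden among any number of adversarial ones. Unlike purely random models, they admit NP-hardness proofs. Thus [13] could show that finding an independent set of the planted size $\alpha n$ passes from NP-hard to polynomial at edge probability $\ln n/\alpha n$. For $k$-coloring it located the transition within a factor of $k$.

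Both results use the special structure of independent sets. They leave open which other problems are made easy by a few random edges, how many edges are needed, and whether one technique always suffices. We answer these questions for sparse random binary constraints. The random edges let an algorithm narrow each variable down to one of certain lists of values, and the problem that remains is a worst-case problem.

### 1.2 A general semirandom model

A *model* consists of:

- a finite set $D$ of labels, with proportions $\pi_a>0$ that sum to 1;
- a finite set $\Gamma$ of relations on $D$, of any arities;
- a finite nonempty set of *rules* $(R,a,b,\lambda)$, where $R\in\Gamma$ is binary, $(a,b)\in R$ and $0<\lambda\le1$.

These data are fixed, and the numbers are rational. Given an efficiently computable density $p=p(n)$, an instance $G$ on a set $V$ of $n$ vertices is produced as follows. (We ignore rounding.)

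1. A random assignment $\sigma:V\to D$ is chosen, whose classes $V_a=\sigma^{-1}(a)$ have sizes $\pi_an$.
2. For each rule and each pair $(v,u)\in V_a\times V_b$ with $v\ne u$, the constraint $R(v,u)$ is included independently with probability $\lambda p$. The result is $G_{\min}$.
3. An unbounded adversary, who sees all these choices, adds any constraints from $\Gamma$ that $\sigma$ satisfies.

The task is to find an assignment that satisfies $G$. The problem is *easy* if a randomized polynomial time algorithm does so with probability $1-o(1)$ against every adversary. It is *NP-hard* if such an algorithm would imply $NP\subseteq BPP$. An adversary can add more random constraints, so an algorithm for density $p$ also works at all higher densities. We write $d=np$ throughout.

Here are three examples.

- *Independent sets.* The labels are *in* and *out*. The relation $R$ forbids only (*in*, *in*), and the single rule is $(R,\textit{in},\textit{out},1)$. This generates the graphs of [13], where the aim is to find the class *in*.
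- *Block coloring.* Each label $a$ has a color $\chi(a)$, all $k$ colors occur, and the only relation is $\chi(a)\neq\chi(b)$. The rules say which pairs of blocks receive random edges. The task is ordinary $k$-coloring.
- *Uniform $H$-coloring.* The labels are the vertices of a graph $H$, in equal proportions. The only relation is adjacency, and each edge of $H$ gives one rule with $\lambda=1$. The case $H=K_k$ is the balanced coloring model of [4, 13].

### 1.3 The lists that survive

A rule $(R,a,b,\lambda)$ gives two *arcs*: $(R,a,b)$ leaving $a$, and $(R^{-1},b,a)$ leaving $b$. They are regarded as distinct even if they look alike. We identify $R^{-1}(u,v)$ with $R(v,u)$. When the rule generates $R(v,u)$, we call $u$ a neighbor of $v$ along the first arc, and $v$ a neighbor of $u$ along the second.

An arc $e=(R,a,b)$ with rate $\lambda_e$ has *weight* $w(e)=\lambda_e\pi_b$. The weight $w(F)$ of a set of arcs is the sum of their weights.

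Let $d/\ln n\to c\in(0,\infty]$. If $F$ is a set of arcs leaving $a$, about $n^{1-cw(F)}$ vertices of $V_a$ have no neighbors along $F$. We call $c$ *critical* if $cw(F)=1$ for some such $F$. There are finitely many critical values. We use the convention $\infty\cdot0=0$.

To tell ordinary vertices from those that lack neighbors, we give each label $a$ two *states*, a strong state $a^+$ and a weak state $a^-$. The *demands* of $a^+$ are the sets consisting of one arc leaving $a$. The demands of $a^-$ are the sets $F$ of arcs leaving $a$ with $cw(F)>1$.

**Definition 1.** Let $K,K'$ be sets of states. We say that $K'$ *supports* the arc $(R,a,b)$ for $K$ if $b^+\in K'$, and for every label $a'$ occurring in $K$ some label $b'$ occurring in $K'$ has $(a',b')\in R$.

Let $\mathcal K_0$ consist of the sets in which at most one label occurs. Put $K$ in $\mathcal K_{j+1}$ if every demand of every state of $K$ contains an arc that is supported for $K$ by a member of $\mathcal K_j$. The *rank* of $K$ is the least $j$ with $K\in\mathcal K_j$, or $\infty$ if there is none.

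The family $\mathcal L(c)$ consists of the label sets of the sets of finite rank. The family $\mathcal L_h(c)$ consists of the label sets of the sets of rank at most $h$.

Informally, the label of a vertex can stay uncertain only if its random neighbors can accommodate every alternative. They may do so by being uncertain themselves, but this recursion must end.

Demands are nonempty, so $\mathcal K_0\subseteq\mathcal K_1$. Hence the families $\mathcal K_j$ increase, and they stabilize within $4^{|D|}$ steps. Each is closed under taking subsets. The family $\mathcal L(c)$ shrinks as $c$ grows, and changes only at critical values.

**Definition 2.** An input to the worst-case problem $\mathsf{List}(c)$ is a set of constraints from $\Gamma$, with a list $L_v\in\mathcal L(c)$ for every variable $v$. It is promised that some satisfying assignment respects the lists. The task is to find any satisfying assignment.

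### 1.4 Our results

**Theorem 1.** *Fix a model, and let $np/\ln n\to c\in(0,\infty]$. There is a deterministic polynomial time algorithm that outputs a collection of list assignments $(L_v)_{v\in V}$, with all lists in $\mathcal L(c)$. With high probability, whatever the adversary does, one of them has $\sigma(v)\in L_v$ for every $v$.*

*If $(np)^h\ge n^{1+\delta}$ for an integer constant $h$ and a constant $\delta>0$, the lists can be taken from $\mathcal L_h(c)$.*

The exponent of the running time depends on the model and the constants. In the sparse range, these lists are all that the random edges provide.

**Theorem 2.** *For every model there is $\theta>0$ with the following property. Let $p\le n^{-1+\theta}$ and $np/\ln n\to c$, where $c\in(0,\infty]$ is not critical. Then the semirandom problem is easy if and only if $\mathsf{List}(c)$ has a randomized polynomial time algorithm.*

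This equivalence lets us apply the worst-case dichotomy theorem of Bulatov [8] and Zhuk [19]. Recall that a graph is a *core* if all its endomorphisms are automorphisms.

**Theorem 3.** *Consider a model of one of the following kinds:*

*(a) $\Gamma$ contains all unary relations;*

*(b) block coloring;*

*(c) uniform $H$-coloring, where $H$ is a regular core with at least three vertices.*

*There is $c^*\in[0,\infty]$, computable from the model, such that:*

- *If $c^*=0$, the problem is easy for every $p$.*
- *If $0<c^*<\infty$, then for every $\epsilon>0$ it is easy for $p\ge(1+\epsilon)c^*\ln n/n$ and NP-hard for $p\le(1-\epsilon)c^*\ln n/n$.*
- *If $c^*=\infty$, it is NP-hard for every $p\le n^{-1+\theta}$.*

For example, if $H$ in (c) has $q$ vertices, degree $\Delta$ and no 4-cycle, then $c^*=q/\Delta$. For $H=K_k$ we get $c^*=k/2$. Theorem 1 also contains the independent set recovery theorem of [13]. These examples are worked out in Section 4.1.

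Unless $NP\subseteq BPP$, the upper bound on $p$ in Theorem 2 cannot be dropped. The reason is a different kind of threshold, at a density where all degrees are concentrated.

**Theorem 4.** *There is a block 3-coloring model with twelve equal blocks that, for every $\delta>0$, is NP-hard for $p\le n^{-1/2-\delta}$ and easy for $p\ge n^{-1/2+\delta}$.*

### 1.5 Techniques and related work

Coja-Oghlan [10] extended the coloring algorithm of [13] to growing $k$, and proved NP-hardness for $np\le(1/2-\epsilon)k\ln(n/k)$. Other adversarial models for coloring are studied in [5, 12]. Much of the later work concerns planted sets of sublinear size [17, 7, 3], which we do not treat.

The closest classification that we know is that of Buhai, Hua, Steurer and Vári-Kakas [6], who also index coloring problems by a block pattern. They color most vertices of a graph that is itself a one-sided expander, and reduce from Unique Games for hardness. Here the solution must be exact, and only a hidden part of the input expands. We know of no earlier classification for general constraint languages under a monotone adversary.

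Our algorithm uses a sum-of-squares relaxation [15] with extra variables that stand for the hidden random constraints. Searching for a well-behaved weighted subgraph follows Cheng and Ge [9]. Solving a semidefinite program repeatedly, until it finds nothing new, is the idea of the first phase of [13]. Analyzing independent copies of a solution, weighted by their agreement, comes from [1, 2].

The main new step is Lemma 8. In a product of solutions, the mass on sets of rank above $j$ falls by a factor $\Omega(d)$ each time $j$ increases by one. This replaces the matching arguments of [13], and it works even when the planted solution is far from unique.

Our reductions extend the idea in [13] of hiding a hard instance on vertices that lack random edges. In general such vertices need not exist. We let each variable control a tree of auxiliary variables that absorbs its random edges.

## 2 Computing the lists

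We prove Theorem 1. Let $\Sigma$ be the set of states, let $r=|\Sigma|$, and let $m$ be the number of arcs. Let $\ell(s)$ be the label of a state $s$, and $b(e)$ the last entry of an arc $e$.

We assume $d^h\ge n^{1+\delta}$ and produce sets of rank at most $h$. We allow $h$ to depend on $n$. The first claim of the theorem is then the case $h=\lceil\ln n\rceil$, $\delta=1$.

### 2.1 Preliminaries

Let $A^e_{vu}=1$ if $u$ is a neighbor of $v$ along $e$ in $G_{\min}$, and let $A^e_{vu}=0$ otherwise.

**Lemma 5.** *There are constants $C$ and $0<\gamma<1$ such that, with high probability:*

*(i) All degrees in $G_{\min}$ are at most $Cd$, and $\|A^e-\lambda_ep\,1_{V_a}1_{V_b}^T\|\le C\sqrt d$ for every arc $e=(R,a,b)$.*

*(ii) There is $\hat\sigma:V\to\Sigma$ with $\ell\circ\hat\sigma=\sigma$ such that, for every $v$ and every demand $F$ of $\hat\sigma(v)$,*
$$\sum_{e\in F}\ \sum_{u:\,\hat\sigma(u)=b(e)^+}A^e_{vu}\ge\gamma d .$$

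The proof is in Appendix A.1. For the rest of this section we assume (i) and (ii), and that $n$ is large. Nothing else about $G_{\min}$ is used.

### 2.2 The semidefinite program

Let $\mathcal F_k$ be the span of the real functions on $\Sigma^V$ that depend on at most $k$ vertices. An *event* is a 0/1 function. Let $x_{v,s}$ be the event that $v$ has state $s$, and $y_{v,a}$ the event that $v$ has label $a$. Put $t=r+1$.

The unknowns are linear functionals on $\mathcal F_{2t+2}$: a functional $E$, and a functional $E^e_{vu}$ for each arc $e$ and each pair $(v,u)$. The constraints are as follows.

1. $E[1]=1$, and $E[f^2]\ge0$ for $f\in\mathcal F_t$. Every functional takes values in $[0,1]$ on events that depend on at most $2t+2$ vertices.

2. Let $e=(R,a,b)$ be an arc. If $R(v,u)$ is a constraint of $G$, then $E[y_{v,a'}y_{u,b'}]=0$ for all $(a',b')\notin R$. Otherwise $E^e_{vu}=0$.

3. For every vertex $v$, state $s$, demand $F$ of $s$, and event $\phi$ on at most $r$ vertices,
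$$\sum_{e\in F}\sum_uE^e_{vu}[\phi\, x_{v,s}\,x_{u,b(e)^+}]\ge\gamma d\,E[\phi\, x_{v,s}].$$

4. For every arc $e=(R,a,b)$ and all families $f_v,g_u\in\mathcal F_t$,
$$\sum_{v,u}\Big(E^e_{vu}[f_vg_u]-\lambda_ep\,E[y_{v,a}y_{u,b}f_vg_u]\Big)\le C\sqrt d\,\Big(\sum_vE[f_v^2]+\sum_uE[g_u^2]\Big).$$

Constraint 4 says that a matrix depending linearly on the unknowns is positive semidefinite. So this is a semidefinite program of polynomial size. By Lemma 5 it has the *planted solution*
$$E[f]=f(\hat\sigma),\qquad E^e_{vu}[f]=A^e_{vu}f(\hat\sigma).$$

Call a set $K$ of states *flat* if every arc $e$ leaving a label of $K$ is supported for $K$ by $\{b(e)^+\}$. Flat sets have rank at most 1. Put $\varepsilon=\gamma/(4mr)$. Given flat sets $\Lambda=(\Lambda_u)_{u\in V}$, the *restricted program* has one more constraint.

5. For every event $\phi$ on at most $t$ vertices, $\ \sum_u\sum_{s\notin\Lambda_u}E[\phi\,x_{u,s}]\le\varepsilon n\,E[\phi]$.

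The planted solution satisfies it if $\hat\sigma(u)\in\Lambda_u$ for all but $\varepsilon n$ vertices.

**Remark.** We argue as if the programs were solved exactly. Their variables are bounded, so the ellipsoid method achieves additive error $2^{-n}$ in the constraints and the objective. This adds at most $2^{-n}\mathrm{poly}(n)$ to the bounds of Lemmas 7 and 8. The recursion in Lemma 8 contracts, so these errors do not accumulate.

### 2.3 Products of solutions

Take any $r$ solutions, with main functionals $E_1,\dots,E_r$. Their product $\mathbf E=E_1\otimes\cdots\otimes E_r$ acts on functions of $r$ assignments. A superscript $i$ on an event means that it refers to the $i$th assignment. Let $\mathbf E^{i,e}_{vu}$ be the same product, with the $i$th factor replaced by the functional $E^e_{vu}$ of the $i$th solution.

A nonnegative function that depends only on the states of $2t+2$ vertices in the $r$ assignments is a nonnegative combination of products of events. So $\mathbf E$ is nonnegative on it, and $\mathbf E$ preserves pointwise inequalities between such functions.

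**Proposition 6.** *For every $i$, every arc $e=(R,a,b)$, every $\beta>0$ and all $f_v,g_u\in\mathcal F_t^{\otimes r}$,*
$$\Big|\sum_{v,u}\Big(\mathbf E^{i,e}_{vu}[f_vg_u]-\lambda_ep\,\mathbf E[y^i_{v,a}y^i_{u,b}f_vg_u]\Big)\Big|\le C\sqrt d\,\Big(\beta\sum_v\mathbf E[f_v^2]+\frac1\beta\sum_u\mathbf E[g_u^2]\Big).$$

**Proof.** Constraint 4 for solution $i$ says that a quadratic form on $\mathcal F_t^{\,2n}$ is positive semidefinite. Take its tensor product with the positive semidefinite forms $f\mapsto E_j[f^2]$, $j\ne i$. The result is positive semidefinite, which is the claim for $\beta=1$ without the absolute value. Now multiply every $f_v$ by $\pm\sqrt\beta$ and divide every $g_u$ by $\sqrt\beta$. $\square$

For $\tau\in\Sigma^r$ put $X_{v,\tau}=\prod_ix^i_{v,\tau_i}$. Rank and flatness of $\tau$ refer to its set of entries. Every nonempty set of states is the set of entries of some $\tau$.

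An *anchor* is a map $\alpha:\Sigma\to V$. It names two vertices for each label. Let
$$z_\alpha=\prod_{s\in\Sigma}y_{\alpha(s),\ell(s)},\qquad Z_\alpha=\prod_iz_\alpha^i.$$
An anchor is *true* if $z_\alpha(\hat\sigma)=1$. A constant fraction $\rho=\prod_a\pi_a^2$ of the anchors are true. Define
$$\Phi_j=\operatorname*{avg}_\alpha\ \sum_v\ \sum_{\tau:\ \mathrm{rank}(\tau)>j}\mathbf E[Z_\alpha X_{v,\tau}].$$
Define $\Psi$ in the same way, summing over the $\tau$ that are not flat. Then $\Phi_1\le\Psi$.

**Lemma 7.** *For any $r$ solutions, $\Psi=O(n/d)$.*

**Proof.** Fix a $\tau$ that is not flat. There are indices $i,j$ and an arc $e=(R,a,b)$ with $\ell(\tau_i)=a$ and $(\ell(\tau_j),b)\notin R$. Since $(a,b)\in R$, we have $i\neq j$. Put
$$Y_u=\prod_{l=1}^r y^l_{u,b},\qquad Y=\frac1n\sum_uY_u,\qquad Q=\sum_v\mathbf E[Y^2X_{v,\tau}].$$

For all $v,u,u'$ we have $\mathbf E^{i,e}_{vu}[Y_{u'}X_{v,\tau}Y_u]=0$. Indeed, this number is a product of $r$ factors. If $R(v,u)$ is not a constraint of $G$, the $i$th factor vanishes. If it is, the $j$th factor vanishes by constraints 1 and 2.

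Apply Proposition 6 with $f_v=YX_{v,\tau}$ and $g_u=Y_u$. It gives
$$\lambda_edQ\le C\sqrt d\,(\beta Q+n/\beta).$$
Taking $\beta=\lambda_e\sqrt d/(2C)$ yields $Q\le4C^2n/(\lambda_e^2d)$.

Finally, $Z_\alpha\le Y_{\alpha(b^+)}Y_{\alpha(b^-)}$, and the right side averages to $Y^2$. So $\tau$ contributes at most $Q$ to $\Psi$. There are at most $r^r$ choices of $\tau$. $\square$

**Lemma 8.** *For any $r$ solutions of the same restricted program and any $j\ge1$, we have $\Phi_{j+1}\le C'\Phi_j/d$, where $C'=8r^rm^2C^2/\gamma^2$.*

**Proof.** Fix $\alpha$, and fix $\tau$ of rank greater than $j+1$. By Definition 1, some $\tau_i$ has a demand $F$ in which no arc is supported for $\tau$ by a set of rank at most $j$. Put
$$Q=\sum_v\mathbf E[Z_\alpha X_{v,\tau}],\qquad Q'=\sum_u\ \sum_{\mathrm{rank}(\tau')>j}\mathbf E[Z_\alpha X_{u,\tau'}].$$

Apply constraint 3 to solution $i$, with $\phi=z_\alpha$ and $s=\tau_i$. Multiply by $\prod_{l\ne i}E_l[z_\alpha x_{v,\tau_l}]\ge0$ and sum over $v$. Splitting according to the states of $u$ in the other assignments, we get
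$$\gamma dQ\le\sum_{e\in F}\sum_{v,u}\ \sum_{\tau':\,\tau'_i=b(e)^+}\mathbf E^{i,e}_{vu}[Z_\alpha X_{v,\tau}X_{u,\tau'}].$$

Consider a nonzero term, with $e=(R,a,b)$. By constraint 2, $R(v,u)$ is a constraint of $G$, and $(\ell(\tau_l),\ell(\tau'_l))\in R$ for every $l\ne i$. For $l=i$ this pair is $(a,b)$, which also lies in $R$. Thus $\tau'$ supports $e$ for $\tau$, so its rank exceeds $j$.

Let $U^e_u$ be the event obtained by summing $X_{u,\tau'}$ over the $\tau'$ of rank greater than $j$ with $\tau'_i=b(e)^+$. Apply Proposition 6 with $f_v=Z_\alpha X_{v,\tau}$ and $g_u=Z_\alpha U^e_u$. It gives
$$\gamma dQ\le\sum_{e\in F}\Big(p\sum_{v,u}\mathbf E[Z_\alpha X_{v,\tau}U^e_u]+C\sqrt d\,(\beta Q+Q'/\beta)\Big).$$

Subsets of $\Lambda_u$ have rank at most $1\le j$. So a tuple counted in $U_u^e$ has an entry outside $\Lambda_u$, and
$$U^e_u\le\sum_{l=1}^r\sum_{s\notin\Lambda_u}x^l_{u,s}.$$
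Constraint 5, applied to each of the $r$ solutions, now gives $\sum_{v,u}\mathbf E[Z_\alpha X_{v,\tau}U^e_u]\le r\varepsilon nQ$. Hence
$$\gamma dQ\le mr\varepsilon\, dQ+mC\sqrt d\,\beta Q+mC\sqrt d\,Q'/\beta .$$

Take $\beta=\gamma\sqrt d/(4mC)$. Each of the first two terms on the right is then $\gamma dQ/4$, so $Q\le8m^2C^2Q'/(\gamma^2d)$. Sum over $\tau$ and average over $\alpha$. $\square$

Since $d\to\infty$ and $d^h\ge n^{1+\delta}$, the two lemmas show that any $r$ solutions of a restricted program satisfy
$$\Phi_h\le n\,\big(O(1)/d\big)^h\le n^{-\delta/2}.\tag{1}$$

### 2.4 Covering the planted solution

An arbitrary solution of the program need not say anything about $\hat\sigma$. We therefore solve the program repeatedly.

**Lemma 9.** *Suppose that the planted solution is feasible for a program, restricted or not. Let $\phi_1,\dots,\phi_N$ be events on at most $t$ vertices each, and let $0<\eta<1$. In time $\mathrm{poly}(n,N,1/\eta)$ one can find $B\subseteq[N]$ such that:*

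*(i) fewer than $\eta N$ indices $i\notin B$ have $\phi_i(\hat\sigma)=1$;*

*(ii) some solution has $E[\phi_i]\ge\eta^2/4$ for all $i\in B$.*

**Proof.** Start with $B=\emptyset$, and maximize $\sum_{i\notin B}E[\phi_i]$. If the maximum is below $\eta N$, stop. Then (i) holds, because the planted solution is feasible. Otherwise add to $B$ every $i$ with $E[\phi_i]\ge\eta/2$, and repeat.

Each round adds at least $\eta N/2$ new indices, so at most $2/\eta$ rounds add anything. The average of their solutions satisfies (ii). If there are no such rounds, any solution does. $\square$

We call this procedure *covering* the events with parameter $\eta$. The events indexed by $B$ are *covered*.

### 2.5 The algorithm

**Phase 1.** In the unrestricted program, cover the $rn^{r+1}$ events $z_\alpha x_{v,s}$ with parameter $\eta_1=\varepsilon\rho/(2r)$. Let $\Lambda^\alpha_v$ be the set of states $s$ for which $z_\alpha x_{v,s}$ is covered. If this set is not flat, replace it by $\emptyset$. Run the next two phases for each $\Lambda^\alpha$ whose restricted program is feasible.

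**Phase 2.** In the restricted program, separately for each pair $(v,s)$, cover the $n^r$ events $z_\alpha x_{v,s}$, where $\alpha$ again ranges over all anchors. Use the parameter $\eta_2=n^{-\delta/(8r)}$. Let $K_v(\alpha)$ be the set of states $s$ for which $z_\alpha x_{v,s}$ is covered.

**Phase 3.** Put $\nu=\lceil16r/\delta\rceil$, and try every sequence of $(r+1)\nu$ anchors $\alpha_1,\alpha_2,\dots$. Let $K_v$ consist of the states that are absent from fewer than $\nu$ of the sets $K_v(\alpha_i)$. If every $K_v$ has rank at most $h$, output their label sets.

**Proof of Theorem 1.** The running time is polynomial, and only permitted lists are output. We show that one output contains $\sigma$.

In Phase 1, take $r$ copies of the solution from Lemma 9(ii). A pair $(\alpha,v)$ whose set is not flat gives a tuple $\tau$ that is not flat and has $\mathbf E[Z_\alpha X_{v,\tau}]\ge(\eta_1^2/4)^r$. By Lemma 7, an average anchor has only $O(n/d)$ sets replaced.

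Together with Lemma 9(i), this shows that for an average true anchor the number of $v$ with $\hat\sigma(v)\notin\Lambda_v^\alpha$ is at most
$$r\eta_1n/\rho+O(n/d)\le\varepsilon n .$$
So the planted solution is feasible for at least one restricted program. Consider Phases 2 and 3 for that program.

Fix $v$. Call $\alpha$ *bad for $v$* if $K_v(\alpha)$ omits $\hat\sigma(v)$ or has rank greater than $h$. By Lemma 9(i), the first happens for fewer than $\eta_2n^r$ true anchors.

For the second, fix a set $K$ of rank greater than $h$, and enumerate it by a tuple $\tau$. As the $i$th solution take the one that Lemma 9(ii) provides for $(v,\tau_i)$. Whenever $K_v(\alpha)=K$, we have $\mathbf E[Z_\alpha X_{v,\tau}]\ge(\eta_2^2/4)^r$. By (1), the fraction of such anchors is at most
$$(4/\eta_2^2)^r\,n^{-\delta/2}=4^rn^{-\delta/4}\le\eta_2 .$$
There are at most $2^r$ sets $K$. Thus a random true anchor is bad for $v$ with probability $O(\eta_2)$.

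Choose $(r+1)\nu$ true anchors independently at random. The probability that at least $\nu$ of them are bad for $v$ is $O(\eta_2^\nu)=O(n^{-2})$. So some sequence has fewer than $\nu$ bad anchors for every $v$.

For this sequence, $\hat\sigma(v)\in K_v$ for all $v$. Moreover, at most $r(\nu-1)$ indices $i$ have $K_v\not\subseteq K_v(\alpha_i)$, and at most $\nu-1$ indices are bad for $v$. Some index is of neither kind, so $K_v$ has rank at most $h$. These lists are therefore output. $\square$

## 3 Embedding worst-case instances

### 3.1 Preliminaries

Let $J$ be an instance on $n$ variables with a satisfying assignment $\zeta$. An *embedding* is a bijection $\psi$ from its variables to $V$ such that $\sigma\circ\psi=\zeta$ and $G_{\min}\subseteq\psi(J)$.

**Lemma 10.** *Suppose that a possibly random pair $(J,\zeta)$ can be coupled with $(\sigma,G_{\min})$ so that an embedding exists with high probability. Then some adversary produces an instance within statistical distance $o(1)$ of a uniformly random relabeling of $J$.*

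**Proof.** Let $\psi$ be an embedding if there is one, and any bijection otherwise. Apply one independent random permutation of $V$ to $\sigma$, $G_{\min}$ and $\psi$. The distribution of $(\sigma,G_{\min})$ is unchanged, and $\psi$ becomes uniform and independent of $(J,\zeta)$.

The adversary samples $(J,\zeta,\psi)$ conditioned on what it sees. If $\psi$ is an embedding, it extends $G_{\min}$ to $\psi(J)$. This is allowed because $\sigma$ satisfies $\psi(J)$. $\square$

Put $\bar h=2^r$, which bounds all finite ranks, and put $\theta=1/(10\bar h)$. View $G_{\min}$ as a multigraph. For a set $F$ of arcs leaving $a$, an *$F$-seed* is a vertex of $V_a$ that has no neighbors along $F$ and whose ball of radius $\bar h$ induces a tree.

**Lemma 11.** *Let $d\le n^\theta$. There is a constant $\kappa>0$, equal to $1/2$ when $c=\infty$, such that with high probability the following holds. For every label $a$ and every set $F$ of arcs leaving $a$ with $cw(F)<1$, the class $V_a$ contains at least $n^\kappa$ $F$-seeds.*

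The proof is in Appendix A.2.

### 3.2 The reduction

**Proof of Theorem 2.** Suppose that $\mathsf{List}(c)$ has a randomized polynomial time algorithm. Run it, with a time limit and enough repetitions, on $G$ with each list assignment from Theorem 1. With high probability this finds a satisfying assignment.

For the converse, let $I$ be an input to $\mathsf{List}(c)$ with $N$ variables. Take $n=N^{\lceil10/\kappa\rceil}$.

*The instance.* We construct an instance $J\supseteq I$ whose variables are either *nodes* or *fixed variables*. Each fixed variable has a prescribed label. Between fixed variables we include every constraint that a rule could generate for their labels.

The nodes form a forest. Each has a type $(K,j)$, with $K\in\mathcal K_j$ and $j\ge1$. The roots are the variables of $I$. A root $z$ has type $(K_z,\bar h)$, where the label set of $K_z$ is the list of $z$.

For each node $x$ of type $(K,j)$ and each arc $e=(R,a,b)$ leaving a label of $K$, use the first case that applies.

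- The set $\{b^+\}$ supports $e$ for $K$. Call $e$ *direct* at $x$. Include $R(x,u)$ for every fixed variable $u$ of label $b$.
- Some $K'\in\mathcal K_{j-1}$ supports $e$ for $K$. Here $j-1\ge1$, since the first case fails. Give $x$ a set of $\lceil Cd\rceil$ new *$e$-children* of type $(K',j-1)$. Include $R(x,x')$ for each such child $x'$.
- Otherwise, call $e$ *missing* at $x$.

The forest has depth less than $\bar h$, and it has $N\cdot O(d)^{\bar h}=o(n)$ nodes.

*Its solution.* Take a solution of $I$ that respects the lists. Give each root $z$ a state of $K_z$ with the label assigned by this solution.

Proceed down the forest. Let $x'$ be an $e$-child of $x$, with $e=(R,a,b)$ and set $K'$. If $x$ has label $a$, give $x'$ the state $b^+$. Otherwise give it a state of $K'$ that satisfies $R(x,x')$, which exists by the definition of support. The resulting labels, together with those of the fixed variables, form a solution $\zeta$ of $J$.

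We need $\zeta$ to use each label $a$ exactly $\pi_an$ times. This determines the number of fixed variables of each label. The reduction does not know these numbers, so it tries all of the at most $(n+1)^{|D|}$ possibilities. We analyze the correct one.

Let $F_x$ be the set of missing arcs at $x$ that leave $\zeta(x)$. By Definition 1, $F_x$ contains no demand of the state of $x$. So $F_x=\emptyset$ if that state is strong. In all cases $cw(F_x)<1$, because $c$ is not critical.

*The embedding.* Assume the conclusions of Lemmas 5 and 11. Go through the nodes, parents before children. On reaching a node $x$ that is not yet placed, place it on an $F_x$-seed in $V_{\zeta(x)}$ at distance more than $2\bar h$ from all seeds used earlier. Such a seed exists, since the number of excluded vertices is at most $N\cdot O(d)^{3\bar h}<n^\kappa$.

Whenever a node $x$ is placed on a vertex $v$, we immediately perform the following recursive step. For each arc $e$ that leaves $\zeta(x)$ and for which $x$ has children, consider the neighbors of $v$ along $e$ that are farther from the seed than $v$. Place distinct $e$-children of $x$ on them. There are enough children, and their state is $b(e)^+$, so their labels are correct.

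This recursion stays within distance $\bar h-1$ of the seed. The balls of radius $\bar h$ around the seeds are disjoint trees, so no vertex is used twice. When all nodes are placed, put the fixed variables on the remaining vertices, respecting labels.

We check that every edge of $G_{\min}$ is a constraint of the placed copy of $J$. This is clear when both ends hold fixed variables. Otherwise the edge lies in the tree around a seed, and its end $v$ nearer to the seed holds a node $x$. Let the other end $u$ be a neighbor of $v$ along $e$.

The arc $e$ is not missing at $x$, since either $v$ is an $F_x$-seed or the state of $x$ is strong. If $x$ has $e$-children, then $u$ holds one of them. If $e$ is direct, then $u$ holds a fixed variable of label $b(e)$. In both cases $J$ contains the required constraint.

By Lemma 10, an algorithm for the semirandom problem solves a random relabeling of $J$ with high probability. A solution of $J$ restricts to a solution of $I$. $\square$

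## 4 Thresholds

### 4.1 The dichotomy

We use the following theorem [8, 19]. The constraint satisfaction problem of a finite language on a finite domain is in P if the language has a weak near-unanimity polymorphism, and is NP-complete otherwise. The condition is decidable [18]. When the language contains all singleton unary relations, search reduces to decision by fixing one variable at a time.

**Proof of Theorem 3.** We first show that in each case $\mathsf{List}(c)$ is polynomial or NP-hard, according to a decidable criterion that is monotone in $\mathcal L(c)$.

(a) The lists can be imposed as constraints. So $\mathsf{List}(c)$ is equivalent to the search problem for the language
$$\{R\cap(L_1\times\dots\times L_k):\ R\in\Gamma,\ L_i\in\mathcal L(c)\},$$
where $k$ is the arity of $R$. This language contains the singletons, and the theorem above applies.

(b) If no list in $\mathcal L(c)$ uses three colors, then $\mathsf{List}(c)$ reduces to 2SAT. Otherwise some list $L$ uses exactly three colors. Given a 3-colorable graph, give all its vertices the list $L$. Join them to a clique on $k-3$ new vertices that have singleton lists of the other colors. Any $k$-coloring of the result 3-colors the original graph.

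(c) Let $H$ have $q$ vertices and degree $\Delta$. Write $N(L)$ for the set of common neighbors of $L$. In a core, $N(a)\subseteq N(a')$ implies $a=a'$.

We claim that a set $K$ of finite rank containing $a^+$ has no other label. Use induction on the rank. Each arc from $a$ to a neighbor $b$ is supported by a set of lower rank containing $b^+$, whose only label is therefore $b$. So every label of $K$ is adjacent to all of $N(a)$, which proves the claim.

It follows that an arc from $a$ to $b$ has a support of finite rank exactly when $b$ is a common neighbor of the labels of $K$. Every arc has weight $1/q$. Considering sets of weak states, we find that for nonempty $L$,
$$L\in\mathcal L(c)\iff c\,(\Delta-|N(L)|)\le q.\tag{2}$$

Call $L$ *closed* if $L=N(N(L))$. Singletons are closed, and so are intersections of closed sets. By (2), each list may be enlarged to its closure $N(N(L))$ within $\mathcal L(c)$.

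Closed lists can also be enforced. Add a copy of $H$ with singleton lists, and join each variable $v$ to $N(L_v)$ in this copy. A solution acts on the copy as an automorphism, and composing with its inverse gives a solution that respects the lists. Thus $\mathsf{List}(c)$ is equivalent to the search problem for the language consisting of the closed lists in $\mathcal L(c)$ and adjacency restricted to pairs of them. The theorem above applies again.

Now let $c^*$ be the infimum of the noncritical $c$ at which the criterion gives polynomial time, or $\infty$ if there are none. It is computable, because only finitely many families $\mathcal L(c)$ occur.

For small $c$ weak states have no demands, so $D\in\mathcal L(c)$. Hence $c^*=0$ means that the problem is polynomial in the worst case. The other claims follow from Theorem 2 and monotonicity in $p$. We apply it at $p=c\ln n/n$ for noncritical $c$ on either side of $c^*$, or at $p=n^{-1+\theta}$ when $c^*=\infty$. $\square$

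**Examples.** Suppose that $H$ in (c) has no 4-cycle. For $c<q/\Delta$, (2) allows every list, and $H$-coloring is NP-hard because $H$ is not bipartite [14]. For $c>q/\Delta$, every list lies in some neighborhood $N(x)$. A vertex of $H$ is adjacent to none, one or all of $N(x)$, and systems of such "0/1/all" constraints are solvable in polynomial time [11]. So $c^*=q/\Delta$.

For $H=K_k$, (2) allows three colors exactly when $c\le k/2$. So $c^*=k/2$, matching the hardness bound of [10].

In the independent set model with $\pi_{\textit{in}}=\alpha$, let $c>1/\alpha$. The arc from *out* to *in* is then a demand of both states of *out*. If $K$ has both labels, any set supporting this arc for $K$ also has both labels. So no such $K$ has finite rank, and Theorem 1 outputs a collection that contains the planted set itself.

### 4.2 A threshold at $n^{-1/2}$

The labels are the pairs $(i,j)$ with $i\in\mathbb Z_3$ and $j\in\{0,1,2,3\}$, in equal proportions. The color of $(i,j)$ is $i+j \bmod 3$. Random edges of probability $p$ join block $(i,j)$ to block $(i,j+1)$ for $j\le2$. The pattern thus consists of three paths. Call a label *inner* if $j\in\{1,2\}$.

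**Proof of Theorem 4.** *The algorithm.* Let $p\ge n^{-1/2+\delta}$. Theorem 1 applies with $c=\infty$ and $h=2$.

An inner label $b$ has arcs to both other colors. So if a set of rank at most 1 contains $b^+$, all its labels have color $\chi(b)$. Every label has an arc to some inner label $b$, and this arc is a demand of both its states. A set of rank at most 2 containing that label therefore has no label of color $\chi(b)$. Thus every list uses at most two colors, and 2SAT finishes the coloring.

*The reduction.* By monotonicity we may assume that $p=n^{-1/2-\delta}$ with $\delta<1/2$. Let $I$ be a 3-colorable graph on $N=n^{\delta/2}$ vertices, which we call roots. Extend it to a graph $J$ as follows, for each $i\in\mathbb Z_3$.

- Join each root $z$ to a set $M_{z,i}$ of $d$ new vertices. Put $M_i=\bigcup_zM_{z,i}$.
- Create $n$ *candidates*, and join each of them to each vertex of $M_i$ independently with probability $p$. Discard the isolated candidates, and call the set of the others $P_i$. Since $Ndp=o(1)$, with high probability $|P_i|=o(n)$.

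Bring the number of vertices to $n$ with fixed vertices, trying all numbers of each label as before. Join fixed vertices of different colors. Join $M_i$ to the fixed vertices of color $i+2$, and $P_i$ to those of color $i+1$.

A 3-coloring of $I$ extends to a solution $\zeta$ of $J$:

- A root of color $i$ gets label $(i,0)$.
- The set $M_{z,i}$ is *active* if $z$ has color $i$. Its vertices then get label $(i,1)$. Otherwise they get $(i,3)$, which has color $i$.
- A vertex of $P_i$ gets label $(i,0)$ if all its neighbors in $M_i$ are active. Otherwise it gets $(i+2,3)$, which has color $i+2$.

*The embedding.* Place the roots of color $i$ on vertices of $V_{(i,0)}$ chosen before any edges are exposed, and expose their edges. With high probability their neighborhoods have size at most $d$. They are also pairwise disjoint with high probability, since $N^2np^2=o(1)$. Place the active sets $M_{z,i}$ on disjoint subsets of $V_{(i,1)}$, each containing the neighborhood of its root.

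Next expose the edges of $J$ between the candidates for $P_i$ and the inactive vertices of $M_i$. With high probability at least $n/12$ candidates have no such edge. Give each non-root vertex of $V_{(i,0)}$ a distinct one of these candidates as its partner.

The edges from these vertices to the active vertices are still independent with probability $p$, and so are the edges from their partners. Couple them to be equal. Place each partner that is not discarded on its vertex. Its label is $(i,0)$, as required. Place everything else arbitrarily, respecting labels.

Every random edge between $V_{(i,0)}$ and $V_{(i,1)}$ is now an edge of $J$:

- Edges at roots are covered by the placement of the active sets.
- Other edges at active vertices are covered by the coupling.
- The remaining edges join a fixed vertex of color $i+1$ to a vertex of $P_i$ or to a fixed vertex of color $i$.

All other random edges have an end in some $V_{(i,2)}$, which holds only fixed vertices, of color $i+2$. The other end is fixed, or lies in $M_i$, or lies in $P_{i+1}$. In each case the edge is in $J$.

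By Lemma 10, an algorithm for the semirandom problem 3-colors $J$, and hence $I$, with high probability. $\square$

## 5 Conclusions

For sparse random binary constraints, away from finitely many critical densities, a semirandom problem is equivalent to a worst-case problem with lists. One scheme of repeated semidefinite programming carries out the reduction for every model.

Several questions remain. Theorem 4 shows that further thresholds occur at polynomial densities, and we have not classified them. There the trees of Section 3 collide, and we do not know whether rank alone gives the answer. We have also not treated random constraints of higher arity, or noisy problems such as the bisection model of [13], in which the planted solution violates some constraints.

## A Technical lemmata

### A.1 Typical instances

**Proof of Lemma 5.** The degree bound follows from the Chernoff bound, since $d=\Omega(\ln n)$.

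For the norm we use Theorem 5.2 of [16]. If a graph on $n$ vertices has independent edges of probability $O(d/n)$, and $d=\Omega(\ln n)$, then with high probability its adjacency matrix is within $O(\sqrt d)$ of its expectation in operator norm. Apply this to the bipartite graph on $2n$ vertices with biadjacency matrix $A^e$. The expectation of $A^e$ differs from $\lambda_ep1_{V_a}1_{V_b}^T$ by a diagonal matrix of norm at most 1. This proves (i).

For (ii), let $F$ be a nonempty set of arcs leaving $\sigma(v)$. Count the neighbors of $v$ along $F$ with multiplicity, possibly ignoring a constant number of vertices. The count is a sum of independent indicators with mean $(1+o(1))w(F)d$. By the Chernoff bound, it is below $2\gamma d$ with probability at most $e^{-(w(F)-\xi)d}$, where $\xi\to0$ as $\gamma\to0$.

Choose $\gamma$ so small that $\xi<w(e)$ for every arc, and $c(w(F)-\xi)>1$ whenever $cw(F)>1$. By a union bound, with high probability every vertex $v$ has at least $2\gamma d$ neighbors along every demand of $\sigma(v)^-$.

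Give $v$ the strong state if it has at least $2\gamma d$ neighbors along each arc leaving $\sigma(v)$, and the weak state otherwise. Every vertex now has at least $2\gamma d$ neighbors along each demand of its state. It remains to show that only a constant number of these are weak.

Fix distinct vertices $v,u_1,\dots,u_T$. If $u_i$ is weak, then along some arc it has fewer than $2\gamma d$ neighbors outside these $T+1$ vertices. These $T$ events each have probability $e^{-\Omega(d)}$. They are independent of one another and of the edges between $v$ and the $u_i$. So the expected number of vertices with at least $T$ weak neighbors is at most
$$n\big(O(d)\,e^{-\Omega(d)}\big)^T,$$
which is $o(1)$ for a large constant $T$. Since $2\gamma d-mT\ge\gamma d$ for large $n$, (ii) follows. $\square$

### A.2 Counting seeds

**Proof of Lemma 11.** Let $W$ be the number of vertices of $V_a$ with no neighbors along $F$. Its expectation is $\mu=n^{1-cw(F)+o(1)}$. When $c=\infty$, only $F=\emptyset$ is relevant.

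The events for two vertices share only $O(1)$ potential edges, so their joint probability is $1+O(p)$ times the product of their probabilities. Chebyshev's inequality gives $W\ge\mu/2$ with high probability.

Suppose that the ball of radius $\bar h$ around $v$ contains a cycle, possibly a pair of parallel edges. Then there is a path from $v$ to a cycle that together use $j\le2\bar h+1$ edges and $j-1$ vertices other than $v$. The expected number of such subgraphs is $O(d^{2\bar h+1}/n)=o(1)$. Conditioning on $v$ having no neighbors along $F$ only removes edges.

By Markov's inequality, with high probability only $o(\mu)$ of the $W$ vertices fail to be seeds. Take $\kappa$ to be half the minimum of $1-cw(F)$ over the relevant sets $F$. $\square$
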